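# Asymptotically Exact Global Bounds in Gaussian Process Regression via Continuous Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees in Gaussian process regression (GPR) depend on the expected supremum of the prior over the input domain. Chaining determines this quantity only up to a constant factor, and we show that the explicit chaining bound of Liu and Kok (2025) is at least 60% too large on every domain. We replace it by an upper bound of Parisi type and prove matching lower bounds. On every convex domain, the ratio of the bound to the expected supremum tends to one as the supremum grows, uniformly in the dimension, size and shape of the domain. On arbitrary compact domains, a one-parameter version is within a factor 1.29 of the truth for the RBF kernel and 1.59 for the Matérn-3/2 kernel, up to an absolute additive constant.

## 1 Introduction

GPR is often used when an unknown function must stay below a threshold on a whole region. The basic quantity is then $M(T)=\mathbb E\sup_{t\in T}X_t$, where $X$ is the prior and $T$ is the region. Any factor lost in estimating $M(T)$ widens the safety margin.

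Liu and Kok (2025) bound $M(T)$ by generic chaining with an explicit constant, with particular attention to the RBF and Matérn kernels. Their bound comes without a lower estimate. The majorizing measure theorem supplies one for optimally chosen nets, but only up to a universal factor.

We remove this factor on convex domains. We give a quantity $P(T)$, defined by a recursion of Gaussian integrals, such that
$$M(T)\le P(T)\le(1+\varepsilon)M(T)+C_\varepsilon$$
for every compact convex $T\subset\mathbb R^d$. The constant depends only on $\varepsilon$ and the normalized kernel. The same formula therefore covers long domains in low dimension, small domains in high dimension, and boxes with very unequal length scales.

For general domains, including finite sets of inputs, we show that the simplest case of the recursion loses at most 29% for the RBF kernel and 59% for the Matérn-3/2 kernel, up to an additive constant.

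Both results follow from a lower bound that reverses chaining. A point of $T$ is selected gradually while a Brownian motion is revealed. If the successive approximations converge as fast as the kernel prescribes, then $M(T)$ is, to leading order, at least the correlation between the point and the Brownian motion.

## 2 Background

### 2.1 Gaussian Process Regression

The prior $(X_t)$ is a centered Gaussian process with kernel $K$ and canonical metric $d_X(s,t)^2=\mathbb E(X_s-X_t)^2$. We consider the kernels
$$K(s,t)=\int_{(0,\infty)}e^{-x|s-t|^2/2}\,\mu(dx),\tag{1}$$
where $\mu$ is a probability measure of mean one. They are positive definite in every dimension. After rescaling inputs and outputs, they include the RBF kernel and all Matérn kernels with $\nu>1$. Domains are always nonempty and compact.

### 2.2 Chaining

Let $T_0=\{t_0\}$, and let $T_n\subset T$ have at most $2^{2^n}$ points. Choose $\pi_n(t)\in T_n$ with $\pi_n(t)=t$ for large $n$, and put
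$$S=\sup_{t\in T}\sum_{n\ge1}2^{n/2}d_X(\pi_n(t),\pi_{n-1}(t)).$$
Theorem 5 of Liu and Kok (2025), with its mean-zero term $X_{t_0}$ averaged out, gives
$$M(T)\le c_*S,\qquad c_*=\int_0^\infty\min\Big(\sum_{n\ge1}2^{2^{n+1}+1}e^{-v^22^{n-1}},1\Big)dv.\tag{2}$$
Their kernel-specific formulas are stated as upper estimates of $S$, so we compare with (2) itself. (Their RBF estimate is derived from an inequality $d_X(s,u)^2\le d'(s,t)^2+d'(t,u)^2$ with $d'<d_X$, which fails when $t=u\ne s$.)

## 3 Related Work

Uniform bounds in GPR are usually obtained from grids (Lederer, Umlauft, and Hirche 2019) or chaining (Liu and Kok 2025; Flynn et al. 2026). For general Gaussian processes, Talagrand (1987) characterizes the expected supremum up to universal factors. The information-theoretic proofs of Liu (2025) and Zadik (2026) also leave a constant factor. Geometric methods (Adler and Taylor 2007; Azaïs and Wschebor 2008) are very precise for a fixed domain and a high threshold, whereas our domains vary.

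The simplest case of our bound involves the Wills functional (Vitale 1996). Mourtada (2023) proves a comparison theorem for this functional, from which that case of the upper bound also follows. He determines its logarithm up to constant factors.

Exact leading terms come from spin glass theory. Guerra (2003), Talagrand (2006) and Panchenko (2014) proved the Parisi formula on the hypercube. Chen and Sen (2017) and Jagannath and Tobasco (2017) treat the maximum on the sphere. For isotropic fields, Fyodorov and Sommers (2007) predicted the formula in rotation-invariant settings. Klimovsky (2012), the closest earlier work, proves a Guerra bound on product sets $S^d$ as $d\to\infty$ and announces equality for these sets and for balls. Ben Arous and Kivimae (2024) treat the elastic manifold model.

Our Theorem 1 is Guerra's argument in translation-invariant form. The main contribution is the reverse direction, Theorems 2–4, which requires no product structure, symmetry or bound on the diameter.

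The proofs borrow several ideas:

- Chains adapt the control representation of Auffinger and Chen (2015) and the martingale duality of Mourrat (2023); see also Chen et al. (2026).
- Gradual selection of a point appears in the algorithms of Subag (2021) and El Alaoui, Montanari, and Sellke (2021).
- The covariance estimate is a form of stochastic localization (Eldan 2013).
- The conditioning lemma uses the drift of Föllmer (1985), constructed as in Léonard (2012).

## 4 Upper and Lower Bounds

For a kernel (1), define
$$\omega(a)=\int(1-e^{-xa})\,\mu(dx),\qquad b(\tau)=\sup_{a\ge0}\big(\omega(a)-\tau a\big)\quad(0\le\tau\le1).$$
Then $\frac12d_X(s,t)^2=\omega(|s-t|^2/2)$. The function $\omega$ is concave and strictly increasing, with $\omega(0)=0$ and $\omega'(0)=\omega(\infty)=1$. The function $b$ is continuous and positive on $[0,1)$, with $b(0)=1$ and $b(1)=0$. Moreover $\omega(a)=\min_\tau(\tau a+b(\tau))$.

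Take a partition $0=\tau_0<\dots<\tau_k=1$ and exponents $0=\zeta_0<\zeta_1\le\dots\le\zeta_k$. Put $\Delta_j=\tau_j-\tau_{j-1}$ and $\bar\zeta=\sum_j\zeta_j\Delta_j$. With $G$ a standard Gaussian vector, define
$$\Phi_k(y)=\max_{t\in T}\Big(\langle y,t\rangle-\frac{\bar\zeta}2|t|^2\Big),\qquad
\Phi_{j-1}(y)=\frac1{\zeta_j}\log\mathbb E\,e^{\zeta_j\Phi_j(y+\sqrt{\Delta_j}G)},\tag{3}$$
$$P_\zeta(T)=\Phi_0(0)+\frac12\sum_{j=1}^k(\zeta_j-\zeta_{j-1})\,b(\tau_{j-1}).$$
Let $P(T)$ be the infimum over all partitions and exponents. The infimum restricted to $k=1$ is
$$P_1(T)=\inf_{\lambda>0}\Big\{\frac\lambda2+\frac{\log\mathcal W(\lambda T)}\lambda\Big\},\qquad
\mathcal W(T)=\mathbb E\max_{t\in T}e^{\langle G,t\rangle-|t|^2/2},$$
where $\mathcal W$ is the Wills functional.

**Theorem 1 (Generic Upper Bound).** *For every $T\subset\mathbb R^d$, we have $M(T)\le P(T)\le P_1(T)$.*

*Proof sketch.* Interpolate between $X$ and the linear noise in (3). The inequality $\omega(a)-\tau a\le b(\tau)$ controls the derivative. The full proof is in Appendix B.1.

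A *chain* in $T$ consists of three objects on a filtered probability space:

- a Brownian motion $(W_\tau)_{\tau\le1}$ in $\mathbb R^d$;
- a random point $t\in T$, known at time 1;
- a bounded adapted process $(u_\tau)$, constant on the intervals of a deterministic finite partition.

The points $u_\tau$ are the successive approximations of $t$. The *gain* of the chain is $\mathbb E\langle W_1,t\rangle$, and its *cost* after time $\tau$ is
$$A(\tau)=\int_\tau^1|t-u_s|^2\,ds.$$

**Theorem 2 (Generic Lower Bound).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\mu)$ with the following property. Let $\lambda\ge1$, and suppose that a chain in $T\subset\mathbb R^d$ satisfies, almost surely,*
$$\min_{0\le\tau\le1}\big(\tau a+A(\tau)\big)\le\lambda\,\omega(a)\quad\text{for all }a\ge0.\tag{4}$$
*Then $\mathbb E\langle W_1,t\rangle\le\sqrt\lambda\,\big((1+\varepsilon)M(T)+C\big)$.*

*Proof sketch.* We turn the chain into a game that alternates Gaussian noise with choices of balls containing $t$. We then exchange the noise for $X$, at rates given by chord slopes of $\omega$, and merge two choices when no noise separates them. The value decreases only by a lower-order term. Condition (4) ensures that all the noise is used up. The full proof is in Appendix B.2.

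Our main result is that the two bounds meet on convex sets.

**Theorem 3 (Exactness on Convex Domains).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,\mu)$ such that, for every $d$ and every compact convex $T\subset\mathbb R^d$,*
$$M(T)\le P(T)\le(1+\varepsilon)M(T)+C.$$

*Proof sketch.* Duality gives a chain of gain at least $P(T)-1$ whose costs are controlled in expectation. We condition on the costs and take a convex combination of the resulting chains, which controls the costs almost surely. The full proof is in Appendix B.3.

### 4.1 Kernels

For the RBF kernel $\sigma^2e^{-|s-t|^2/(2l^2)}$, replace $X$ by $X/\sigma$ and $T$ by $T/l$. Then
$$\omega(a)=1-e^{-a},\qquad b(\tau)=1-\tau+\tau\log\tau.$$
For the Matérn-3/2 kernel with length scale $l$, replace $T$ by $\sqrt3\,T/l$. Then
$$\omega(a)=1-(1+\sqrt{2a})\,e^{-\sqrt{2a}}.$$

### 4.2 Tighter Bounds

For these two kernels, the one-parameter bound is accurate without convexity.

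**Theorem 4 (RBF and Matérn Bounds).** *There is an absolute constant $C$ such that, for every $d$ and every compact $T\subset\mathbb R^d$,*
$$M(T)\le P_1(T)\le\begin{cases}1.29\,M(T)+C&\text{for the RBF kernel},\\ 1.59\,M(T)+C&\text{for the Matérn-3/2 kernel}.\end{cases}$$

*Proof sketch.* A chain with total cost at most $x$ satisfies (4) with $\lambda=x/\omega(x)$. We average $\sqrt\lambda$ over a cost of mean at most one. The full proof is in Appendix B.4.

The next statement makes the comparison with (2) quantitative.

**Theorem 5 (Comparison with Discrete Chaining).** *For every choice of nets, $M(T)\le1.31\,S$, whereas $c_*>2.1$. In particular, $c_*S\ge1.6\,M(T)$.*

*Proof sketch.* Take the union bound only over the edges of a shortest-path tree. The full proof is in Appendix B.5.

Thus $P_1(T)\le1.69\,S+C$ for the RBF kernel and $P_1(T)\le2.09\,S+C$ for the Matérn-3/2 kernel. Once $M(T)$ exceeds an absolute constant, $P_1(T)$ is smaller than (2), however the nets are chosen.

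### 4.3 Uncertainty Bounds

By Gaussian concentration, with probability at least $1-\delta$,
$$|X_t|\le P(T)+\sqrt{2\log(2/\delta)}\quad\text{for all }t\in T.$$
The supremum has variance at most one, so its median is at least $M(T)-1$. By Theorem 3, the leading term of this band cannot be reduced on any sequence of convex domains with $M(T)\to\infty$.

### 4.4 Algorithm

Normalize the kernel, choose a partition and exponents, and evaluate (3). Every choice gives a valid bound, so the minimization can be stopped at any point.

On a box $\prod_i[0,L_i]$, the recursion splits into $d$ one-dimensional recursions. For $k=1$, direct integration gives
$$P_1(T)=\inf_{\lambda>0}\Big\{\frac\lambda2+\frac1\lambda\sum_{i=1}^d\log\Big(1+\frac{\lambda L_i}{\sqrt{2\pi}}\Big)\Big\}.$$
For example, $\lambda=15$ gives $M([0,1]^{100})<20.5$.

## 5 Conclusion

The bound $P(T)$ gives the expected supremum of RBF and differentiable Matérn priors with leading constant one, uniformly over convex domains of all dimensions. The bound $P_1(T)$ has a small guaranteed overestimate on every domain. Both upper bounds are fully explicit, but we have not computed the additive constants in the tightness statements. We do not claim that 1.29 and 1.59 are optimal, and Matérn kernels with $\nu\le1$ are not covered.

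## Appendix A. Continuous Chaining

Write $w(T)=\mathbb E\max_{t\in T}\langle G,t\rangle$. We use three classical facts.

- *Sudakov–Fernique.* Increasing all increment variances of a centered Gaussian process increases its expected supremum.
- *Sudakov.* A set $T$ has an $\eta$-net $U$ with $\log|U|\le Cw(T)^2/\eta^2$.
- The expected maximum of $n$ independent standard normals is at least $\sqrt{2\log n}-C$.

The first fact and concavity of $\omega$ give
$$w(T)\le C(\mu)\max(1,\operatorname{diam}T)\,M(T).\tag{5}$$
Since $\omega'(0)=1$, we also have, uniformly in $a\ge0$,
$$\min(a,\omega(a)+\delta)\le(1+o(1))\,\omega(a)\quad\text{as }\delta\to0.\tag{6}$$

### A.1 Nested Soft Maxima

Let $T$ be finite. A *state* is a pair $(D,f)$ with $\emptyset\ne D\subset T$ and $f\in\mathbb R^T$. A *scheme* is a finite sequence of stages. Its terminal stage has an exponent $\gamma>0$ and value $\gamma^{-1}\log\sum_{t\in D}e^{\gamma f(t)}$. Each earlier stage transforms the subsequent value $F^+$ into a value $F^-$ in one of two ways.

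A *choice stage* has an exponent $\beta>0$ and a finite family of sets $Q$ covering $T$. It gives
$$F^-(D,f)=\frac1\beta\log\sum_{Q:\,Q\cap D\ne\emptyset}e^{\beta F^+(D\cap Q,f)}.$$

A *noise stage* has a map $\psi:T\to\mathbb R^n$, a duration $h$, and a positive affine exponent $z(\theta)$ on $[0,h]$. It gives $F^-(D,f)=H(0,0)$, where
$$\partial_\theta H+\tfrac12\Delta_yH+\tfrac12z(\theta)|\nabla_yH|^2=0,\qquad H(h,y)=F^+(D,f+\langle y,\psi\rangle).\tag{7}$$
For constant $z$, the Cole–Hopf formula gives $F^-=z^{-1}\log\mathbb E\exp\big(zF^+(D,f+\sqrt h\langle G,\psi\rangle)\big)$.

All values are nondecreasing in $f$ and commute with adding constants to $f$. In particular, $|\nabla_yH|\le\max|\psi|$. By standard parabolic regularity, they are smooth in $f$ with bounded derivatives of every positive order. Itô's formula along a Brownian motion gives
$$0\le F^-(D,f)-\mathbb EF^+(D,f+\sqrt h\langle G,\psi\rangle)\le\tfrac h2\max z\,\max|\psi|^2.\tag{8}$$

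A scheme can be run forward from $(T,f)$.

- In a noise stage, the potential becomes $f+\langle Y_\theta,\psi\rangle$, where $Y_0=0$ and $dY=z\nabla_yH\,d\theta+dW$.
- In a choice stage, $D$ becomes $D\cap Q$ with probability proportional to $e^{\beta F^+(D\cap Q,f)}$.
- The terminal stage outputs $t\in D$ with probability proportional to $e^{\gamma f(t)}$.

Along the run, $z$ denotes the current exponent, including $\beta$ and $\gamma$ at the discrete stages.

**Lemma 1.** *Let $\xi$ be the gradient in $f$ of the current value at the current state. Then $\xi$ is the conditional law of the output given the past. The Hessian in $f$ equals $\mathbb E[\int z\,d[\xi]\mid\text{past}]$, where $[\xi]$ is the matrix quadratic variation and the integral covers the remaining run. First derivatives in parameters of later stages propagate backward by conditional expectation.*

*Proof.* Let $\mathcal L=\frac12\Delta_y+z\nabla_yH\cdot\nabla_y$, and let $\partial$ be a derivative in $f$ or in a later parameter. Differentiating (7) gives
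$$(\partial_\theta+\mathcal L)\partial H=0,\qquad(\partial_\theta+\mathcal L)\nabla_f^2H=-z\,(\nabla_y\xi)(\nabla_y\xi)^{\mathsf T}.$$
At a choice stage, $\partial F^-=\mathbb E\,\partial F^+$ and $\nabla_f^2F^-=\mathbb E\nabla_f^2F^++\beta\operatorname{Cov}(\xi^+)$. The terminal gradient and Hessian are $\mathbb E\delta_t$ and $\gamma\operatorname{Cov}(\delta_t)$. Apply Itô's formula and backward induction. ∎

For a vector-valued map $g$ on $T$, put $V(g)=\mathbb E\operatorname{tr}\operatorname{Cov}(g(t)\mid\text{past})$. This quantity decreases to zero along the run. Write $X_t=\langle G,\varphi(t)\rangle$. If $t'$ is a conditionally independent copy of $t$ and $\rho=|t-t'|^2/2$, then
$$V(\mathrm{id})=\mathbb E\rho,\qquad V(\varphi)=\mathbb E\,\omega(\rho).\tag{9}$$

Let $F(f)$ be the initial value at $(T,f)$. Gaussian integration by parts and Lemma 1 give
$$2\frac d{ds}\mathbb EF(f+\sqrt sX)=\int z\,(-dV(\varphi)).\tag{10}$$
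Here $X$ is part of the past, and the integral covers the whole run.

For a noise stage with $\psi=\mathrm{id}$ and constant exponent $z_0$, we have $2\partial_hF^-=\Delta_yH+z_0|\nabla_yH|^2$. Also $\mathbb E|\nabla_yH|^2=\mathbb E|t|^2-V(\mathrm{id})$. Hence
$$2\,\partial_hF=\int(z-z_0)\,(-dV(\mathrm{id}))+z_0\mathbb E|t|^2,\tag{11}$$
where the integral starts at that stage.

### A.2 Conditioning and Duality

**Lemma 2.** *Given a chain, let $J$ take finitely many values, with probabilities $p_i>0$ and entropy $\operatorname{Ent}(J)$. Under each law $\mathbb P_i=\mathbb P(\cdot\mid J=i)$ there is a Brownian motion $W^i$ for the same filtration such that, for every $\theta\le1$,*
$$\mathbb E\langle W_\theta,t\rangle\le\sum_ip_i\,\mathbb E_i\langle W^i_\theta,t\rangle+\Big(2\operatorname{Ent}(J)\,\mathbb E\int_0^\theta|t-u_s|^2ds\Big)^{1/2}.$$

*Proof.* For a bounded adapted step process $v$, the entropy inequality applied to its exponential martingale gives
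$$\mathbb E_i\int\langle v,dW\rangle\le\log(1/p_i)+\tfrac12\mathbb E_i\int|v|^2.$$
By scaling $v$, the left side is a linear functional of norm at most $\sqrt{2\log(1/p_i)}$ in $L^2(\mathbb P_i\otimes ds)$. Let $v^i$ be its predictable Riesz representative. Then $W^i=W-\int v^i\,ds$ is a $\mathbb P_i$-martingale, and it is a Brownian motion by Lévy's theorem.

The finite sum $Z=\int_0^\theta\langle t-u,dW\rangle$ has mean $\mathbb E\langle W_\theta,t\rangle$, and
$$\mathbb E_iZ=\mathbb E_i\langle W^i_\theta,t\rangle+\mathbb E_i\int_0^\theta\langle v^i,t-u\rangle\,ds.$$
Average over $i$ and apply Cauchy–Schwarz. ∎

Each $(W^i,t,u)$ is a chain under $\mathbb P_i$, and it retains every almost sure property of $(t,u)$.

**Lemma 3.** *Fix a partition $(\tau_j)$. There is a chain with $\mathbb EA(\tau_j)\le b(\tau_j)$ for all $j$ and gain at least $\inf_\zeta P_\zeta(T)-1$, where the infimum is over exponents on this partition.*

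*Proof.* Regard $\zeta$ as a step function. Extend (3) to a function $\Phi(\tau,y)$ that solves the differential equation in (7) with $z=\zeta$. Its gradient is bounded, so $dY=\zeta\nabla\Phi\,d\tau+dW$, $Y_0=0$, has a weak solution. Put $u_\tau=\nabla\Phi(\tau,Y_\tau)$, and let $t$ be a measurable maximizer in $\Phi_k(Y_1)$. Then
$$\mathbb E\Phi_k(Y_1)=\Phi_0(0)+\tfrac12\mathbb E\!\int\zeta|u|^2,\qquad
\Phi_k(Y_1)=\langle W_1,t\rangle+\int\zeta\big(\langle u,t\rangle-\tfrac12|t|^2\big).$$
The first identity is Itô's formula. Together they give
$$P_\zeta(T)=\mathbb E\langle W_1,t\rangle+\tfrac12\sum_j(\zeta_j-\zeta_{j-1})\big(b(\tau_{j-1})-\mathbb EA(\tau_{j-1})\big).$$
Approximating $u$ in $L^2$ by step processes shows that $P_\zeta(T)$ is at most the supremum of the right side over chains.

The attainable vectors of gain and expected costs form a convex set, because chains can be mixed by an initial coin toss. Gains are at most $w(T)$, and a constant chain satisfies the constraints for $j<k$ strictly. Lagrange duality therefore gives nonnegative multipliers for which this supremum equals the supremum of the gain under the constraints. Use them as the increments of $\zeta$, increasing the first by an arbitrarily small amount if it is zero. ∎

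## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Since $P_\zeta$ is monotone in $T$, we may assume that $T$ is finite. Use $k$ noise stages with map $\mathrm{id}$, exponents $\zeta_j$ and durations $(1-s)\Delta_j$. Take a terminal exponent $\zeta_{k+1}=\gamma\ge\zeta_k$. Let $\phi(s)$ be the expected value of this scheme at the potential
$$f(t)=\sqrt sX_t-(1-s)\bar\zeta|t|^2/2.$$

Write $V_i$ for $V$ after $i$ stages. When we differentiate using (10) and (11), the terms $\bar\zeta\,\mathbb E|t|^2$ from the potential and from the durations cancel. By (9), what remains satisfies
$$2\phi'(s)=\sum_{i=0}^k(\zeta_{i+1}-\zeta_i)\big(V_i(\varphi)-\tau_iV_i(\mathrm{id})\big)\le\sum_{i=0}^k(\zeta_{i+1}-\zeta_i)\,b(\tau_i).$$
The last summand on the right vanishes because $b(1)=0$. Finally, $\phi(1)\ge M(T)$, and $\phi(0)\to\Phi_0(0)$ as $\gamma\to\infty$. ∎

### B.2 Proof of Theorem 2

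We first treat a finite game on a set of bounded radius, and then reduce general chains to it.

A *schedule* is a list of pairs of positive numbers $(\Delta_j,a_{j-1})$, $1\le j\le k$. Put
$$\Omega(a)=\sum_{j=1}^k\Delta_j\min(a_{j-1},a).$$
For a finite set $T$ contained in a ball of radius $\sqrt{a_0}$, define
$$\mathcal G(T,f)=\mathbb E_{Z_1}\max_{u_1}\,\mathbb E_{Z_2}\cdots\max_{u_{k-1}}\,\mathbb E_{Z_k}\max_t\big[f(t)+\langle Z_1+\dots+Z_k,t\rangle\big].$$
The $Z_j\sim N(0,\Delta_jI)$ are independent. The last maximum is over $t\in T$ with $|t-u_j|^2\le a_j$ for $1\le j<k$, and an empty maximum is $-\infty$. Each choice amounts to selecting one of finitely many subsets of $T$. The value $\mathcal G(T,0)$ is invariant under translations of $T$.

**Proposition 1.** *Suppose $\Omega\le\lambda\omega$. For every $\varepsilon>0$,*
$$\mathcal G(T,0)\le(\sqrt\lambda+\varepsilon)M(T)+C,$$
*where $C$ depends only on $\varepsilon$, $\lambda$, $\mu$ and the schedule.*

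*Proof.* All constants in this proof have this dependence. Put $m=2+M(T)$, and center the ball at the origin.

**Step 1: preparation.** If $a_j\ge a_{j-1}$, delete constraint $j$ and merge the two adjacent noises. This does not decrease $\mathcal G$ and does not increase $\Omega$. We may therefore assume $a_0>\dots>a_{k-1}$.

Fix a small $\eta>0$. By Sudakov's inequality and (5), $\operatorname{conv}T$ has an $\eta$-net $U$ with $\log|U|\le Cm^2$. Project each center onto $\operatorname{conv}T$ and round it to $U$. This shows that restricting the centers to $U$, while increasing every $\sqrt{a_j}$ by $\eta$, does not decrease the value. Before the last maximum, insert a choice of $u_k\in U$ with $a_k=\eta^2$. This leaves the value unchanged.

Put $\tau_j=\Delta_1+\dots+\Delta_j$, and write $\mathcal G_\tau(f)$ for the modified game. It makes sense whenever $0\le\tau_1\le\dots\le\tau_k$. Let $\Lambda=(\sqrt\lambda+\varepsilon/2)^2$. For small enough $\eta$, we have $2a_k\le a_{k-1}$ and
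$$\sum_{i=j}^k\tau_i(a_{i-1}-a_i)\le\Lambda\big(\omega(a_{j-1})-\omega(a_k)\big)\qquad(1\le j\le k).\tag{12}$$
Indeed, at $\eta=0$ the left side is $\Omega(a_{j-1})$ and the inequality is strict. The case $j=k$ also gives $\tau_k\le\Lambda$.

**Step 2: exchanging noise for the process.** Suppose that
$$0\le\kappa_j\le\frac{\omega(a_{j-1})-\omega(a_j)}{a_{j-1}-a_j},\tag{13}$$
and that $\tau-s\kappa$ has nonnegative, nondecreasing coordinates for $0\le s\le s_1\le\Lambda$. We claim that, for every $f$,
$$\mathcal G_\tau(f)\le\mathbb E\,\mathcal G_{\tau-s_1\kappa}(f+\sqrt{s_1}X)+Cm^{5/6}.\tag{14}$$

Set
$$\alpha=m^{5/6},\qquad\beta=m^{7/6},\qquad h=m^{-1/3},\qquad\psi(t)=(t,|t|^2/2).$$
Consider a scheme with $k$ blocks and terminal exponent $\gamma\ge\max(\beta,\log|T|)$. Block $j$ has three stages:

1. a noise stage with map $\mathrm{id}$, duration $\tau_j-\tau_{j-1}$ and exponent $\alpha$;
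2. a *ramp*, which is a noise stage with map $\psi$, duration $h$, and exponent increasing linearly from $\alpha$ to $\beta$;
3. a choice with exponent $\beta$ among the balls $B(u,\sqrt{a_j})$, $u\in U$.

Let $F_\tau$ be its value. We have $w(\psi(T))\le Cm$. By (8), the first stage differs from a plain expectation by at most $C\alpha$. By (8) and monotonicity in $f$, the ramp changes a value by at most $\sqrt h\,w(\psi(T))+C\beta h$. The choice differs from a maximum by at most $\beta^{-1}\log|U|$. All stages are nonexpansive in the supremum norm, so
$$\sup_f|F_\tau(f)-\mathcal G_\tau(f)|\le Cm^{5/6}.$$
It remains to show that $\phi(s)=\mathbb EF_{\tau-s\kappa}(f+\sqrt sX)$ satisfies $\phi'\ge-Cm^{5/6}$.

Let $V_{j,x}$ denote $V$ at the instant when ramp $j$ has exponent $x$. Let $V_j^+$ denote $V$ just after choice $j$. Define
$$\chi_j(g)=\int_\alpha^\beta\big(V_{j,x}(g)-V_j^+(g)\big)dx,\qquad\chi_*(g)=(\gamma-\alpha)V_k^+(g).$$
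These are the contributions of block $j$ and of the terminal stage to $\int(z-\alpha)(-dV(g))$. Equations (10) and (11), with summation by parts, give
$$2\phi'(s)\ge\sum_{j=1}^k\big(\chi_j(\varphi)-\kappa_j\chi_j(\mathrm{id})\big)+\big(\chi_*(\varphi)-\kappa_k\chi_*(\mathrm{id})\big)-\alpha a_0.\tag{15}$$
We have dropped a nonnegative term $\alpha V(\varphi)$ and used $\kappa_k\le1$.

After choice $k$, we have $\rho\le2a_k\le a_{k-1}$. Concavity and (13) then give $\omega(\rho)\ge\kappa_k\rho$. By (9), the terminal bracket in (15) is nonnegative.

**Step 3: localization on a ramp.** During ramp $j$, let $\Sigma=\operatorname{Cov}(\psi(t)\mid\text{past})$. Every exponent in the scheme is at least $\alpha$, so Lemma 1 gives $\nabla_y^2H\succeq\alpha\Sigma$. The martingale $\nabla_yH=\mathbb E[\psi(t)\mid\text{past}]$ has norm at most $C$ and differential $\nabla_y^2H\,dW$. By the Itô isometry,
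$$\int_0^h\mathbb E\|\Sigma\|_{\rm op}^2\,d\theta\le C/\alpha^2.$$
For fixed $t'$, the variable $\rho$ is an affine function of $\psi(t)$ with gradient $(-t',1)$. The Efron–Stein inequality gives
$$\operatorname{Var}(\rho\mid\text{past})\le2(1+a_0)\|\Sigma\|_{\rm op}.$$
At exponent $x$, write $\rho_x$ for $\rho$ and put $v_x=\mathbb E[\rho_x\mid\text{past}]$. Hölder's inequality yields
$$\int_\alpha^\beta\mathbb E|\rho_x-v_x|\,dx\le C\beta(\alpha^2h)^{-1/4}=Cm^{5/6}.\tag{16}$$

**Step 4: the sign of a block.** Put $L(v)=\omega(v)-\kappa_jv$ and $\bar L(v)=L(\min(v,a_j))$. The function $L$ is concave and 1-Lipschitz, and $L(a_{j-1})\ge L(a_j)$ by (13). Hence $\bar L$ is concave and nondecreasing, and $\bar L\le L$ on $[0,a_{j-1}]$.

Let $v^+$ be the trace of the conditional covariance of $t$ after choice $j$. The ball constraints give $v^+\le a_j$ and $v_x\le a_{j-1}$. The law of total variance gives $\mathbb E[v^+\mid\text{past at }x]\le v_x$. Applying Jensen's inequality twice, we obtain
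$$V_j^+(\varphi)-\kappa_jV_j^+(\mathrm{id})\le\mathbb EL(v^+)=\mathbb E\bar L(v^+)\le\mathbb E\bar L(v_x)\le\mathbb EL(v_x).$$
By (9), the last term is at most
$$V_{j,x}(\varphi)-\kappa_jV_{j,x}(\mathrm{id})+\mathbb E|\rho_x-v_x|.$$
Integrating in $x$ and using (16) gives $\chi_j(\varphi)-\kappa_j\chi_j(\mathrm{id})\ge-Cm^{5/6}$. With (15), this proves (14).

**Step 5: exhausting the noise.** Take equality in (13), except that $\kappa_1=0$ if $\tau_1=0$. Move $\tau$ to $\tau-s\kappa$, and replace $\Lambda$ by $\Lambda-s$. Continue until two coordinates meet or $\tau_1$ first reaches zero.

The inequalities (12) persist, because
$$\sum_{i\ge j}\kappa_i(a_{i-1}-a_i)=\omega(a_{j-1})-\omega(a_k).$$
The exception is $j=1$ when $\tau_1=0$, and that inequality follows from the one for $j=2$.

Whenever $\tau_j=\tau_{j+1}$, delete constraint $j$ and relabel. This does not decrease the value of the game. It preserves (12) for the remaining indices, and it preserves $2a_k\le a_{k-1}$.

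Repeat until $\tau_k=0$. Each move is finite because $\kappa_k>0$, and the number of moves is at most the initial value of $k$. By (12) with $j=k$, the remaining $\Lambda$ never becomes negative. The durations $s_i$ of the moves therefore sum to at most the initial $\Lambda$.

Apply (14) to each move, with independent copies $X^{(i)}$ of $X$. A game without noise has value at most $\max f$. Hence
$$\mathcal G(T,0)\le\mathbb E\max_{t\in T}\sum_i\sqrt{s_i}\,X_t^{(i)}+Cm^{5/6}\le(\sqrt\lambda+\varepsilon/2)M(T)+Cm^{5/6}.$$
The last term is at most $\varepsilon M(T)/2+C'$. ∎

*Proof of Theorem 2.* Extend $W$ independently beyond time 1. Replace it by $W_{\lambda\tau}/\sqrt\lambda$, and use the approximation $u_{\lambda\tau}$ before time $1/\lambda$ and $t$ afterwards. This divides the gain by $\sqrt\lambda$ and reduces the theorem to $\lambda=1$. Letting $a\to\infty$ in (4) then gives $A(0)\le1$.

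Write $M=M(T)$ and fix a small $\delta>0$. Below, $C$ depends only on $\mu$, and $C_\delta$ may also depend on $\delta$. Terms $o(1)$ tend to zero with $\delta$, uniformly in the domain and the chain.

Round $t$ to a sufficiently fine finite subset of $T$. This changes the gain by at most 1 and the costs by at most $\delta$. We may thus assume that $T$ is finite and that, almost surely,
$$A(0)\le1+\delta,\qquad\min_\tau(\tau a+A(\tau))\le\omega(a)+\delta\quad\text{for all }a\ge0.\tag{17}$$

**Making the costs deterministic.** Let $\theta$ be the largest number $2^{-i}\le\delta^2$ for which $\int_{\theta/2}^\theta|t-u|^2\le\delta$. By (17), it has at most $2+1/\delta$ possible values. Divide $[\theta/2,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $\theta/2$.

Put $c_1=\delta$. Let $c_0$ be the cost on $[0,\theta]$ and, for $j\ge2$, let $c_j$ be the cost on $I_j$, each rounded up to a positive multiple of $\delta\theta$. The total rounding error is at most $2\delta$. The vector $(\theta,c_0,\dots,c_n)$ lies in a finite set that depends only on $\delta$. By Lemma 2, at a loss of $C_\delta$ in gain, we may assume that this vector is deterministic.

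Let $\bar u_j$ be the average of $u$ on $I_j$. It is known at the end of $I_j$, and by Jensen's inequality
$$|t-\bar u_j|^2\le a_j:=2c_j/\theta\qquad(j\ge1).$$
Put $r=\sqrt{a_1}$, so that $\theta r^2=2\delta$ and $r^2\ge2/\delta$.

**The gain after time $\theta$.** When $T\cap B(x,r)\ne\emptyset$, let $q(x)$ be the value $\mathcal G(T\cap B(x,r),0)$ for the schedule $(\theta/2,a_1),\dots,(\theta/2,a_{n-1})$. By (5), $0\le q\le CrM$.

Apply Lemma 2 with $J=\lfloor q(\bar u_1)\rfloor$. At a loss of at most $2\sqrt{\log(1+CrM)}\le\delta M+C_\delta$, we may assume that $J$ equals a constant $q_0$. Brownian increments are independent of the past, so backward induction gives
$$\mathbb E\langle W_1-W_\theta,t\rangle\le\mathbb E\,q(\bar u_1)\le q_0+1.\tag{18}$$

**The gain before time $\theta$.** Let $N$ be a maximal $3r$-separated subset of the bounded set $\{x:q(x)\ge q_0\}$. The point of $N$ nearest to $\bar u_1$ is within $4r$ of $t$. Use this point as $J$ in Lemma 2. With (5), we obtain
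$$\mathbb E\langle W_\theta,t\rangle\le\sqrt\theta\max_{x\in N}w(T\cap B(x,4r))+\sqrt{2c_0\log|N|}\le C\sqrt\delta\,M+\sqrt{2c_0\log|N|}.\tag{19}$$

**Moving to a set of bounded radius.** Put $R=r/\sqrt\delta$, and let $(e_x)$ be the standard basis of $\mathbb R^N$. Define
$$\widehat T=\{(t-x,\,Re_x):x\in N,\ t\in T\cap B(x,r)\}\subset\mathbb R^d\times\mathbb R^N.$$
Distances within a cluster $T\cap B(x,r)$ are unchanged. Different clusters are at distance at least $r$ in $T$, and $\omega\le1$. By Sudakov–Fernique,
$$M(\widehat T)\le\omega(r^2/2)^{-1/2}M\le(1+o(1))M.\tag{20}$$

Consider the game on $\widehat T$ with schedule
$$(c_0/R^2,\ R^2+r^2),\ (\theta/2,a_1),\ \dots,\ (\theta/2,a_{n-1}).$$
Let $x$ index the largest $\mathbb R^N$-coordinate of the first noise. Choose $u_1=(0,Re_x)$, and then play optimally in that cluster using only the later $\mathbb R^d$-components of the noise. The unused components contribute mean zero. Therefore
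$$\mathcal G(\widehat T,0)\ge\sqrt{2c_0\log|N|}+q_0-C.\tag{21}$$

**Checking the schedule.** Its first duration is $c_0\theta/2\le\theta$. Hence
$$\Omega(a)\le\min\big((1+\delta)c_0,\ \theta a\big)+\sum_{j=1}^{n-1}\min(c_j,\ \theta a/2).$$
The total duration is at most 1, so $\Omega(a)\le a$.

For $a\ge1/\delta$, (17) gives $\Omega(a)\le1+C\delta\le\omega(a)+o(1)$.

For $a\le1/\delta$, take a realization of the chain and a time $\tau$ attaining the minimum in (17). The first term and the term $j=1$ are each at most $\delta$. The intervals $I_j$ with $j\ge2$ that start before $\tau$ contribute at most $\tau a$. The others contribute at most $A(\tau)+2\delta$. Thus $\Omega(a)\le\omega(a)+5\delta$.

By (6), $\Omega\le(1+o(1))\omega$. For each $\delta$ only finitely many schedules occur, so Proposition 1 and (20) give
$$\mathcal G(\widehat T,0)\le(1+o(1))M+C_\delta.$$
Combining this with (18), (19) and (21), the original gain is at most $(1+o(1))M+C_\delta$. Choose $\delta$ small in terms of $\varepsilon$. ∎

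### B.3 Proof of Theorem 3

Fix $n$ and let $\tau_j=j/n$. Lemma 3 gives a chain with gain at least $P(T)-1$ and $\mathbb EA(\tau_j)\le b(\tau_j)\le1$. Let
$$J=\big(\lceil nA(\tau_j)\rceil\big)_{0\le j<n}.$$
It takes finitely many values because the chain is bounded. A nonnegative integer variable with mean at most $y$ has entropy at most $1+\log(1+y)$. Hence $\operatorname{Ent}(J)\le C_n$. By Lemma 2, the conditioned chains have average gain at least $P(T)-C_n$.

In conditioned chain $i$, replace $t$ and $u$ by their conditional expectations $t^i$ and $u^i$ given the path $W^i$. The gain is unchanged, and $t^i\in T$ by convexity. The process $u^i$ is adapted to $W^i$, since future increments are independent of the past. By Jensen's inequality, the cost after $\tau_j$ is still at most $i_j/n$ almost surely.

These chains are now functions of a Brownian path. Evaluate them all on the same path, and put
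$$t=\sum_ip_it^i\in T,\qquad u=\sum_ip_iu^i.$$
The gain is linear and the cost is convex in $(t,u)$. The new chain therefore has gain at least $P(T)-C_n$ and satisfies $A(\tau_j)\le b(\tau_j)+1/n$ almost surely.

Since $A$ is nonincreasing and $b$ is uniformly continuous, $A\le b+\delta_n$ on $[0,1]$, where $\delta_n\to0$ depends only on $\mu$. Using also $A(1)=0$, we get
$$\min_\tau(\tau a+A(\tau))\le\min(a,\omega(a)+\delta_n).$$
By (6), condition (4) holds with some $\lambda_n\to1$. Apply Theorem 2 with $\varepsilon/2$, and take $n$ large. ∎

### B.4 Proof of Theorem 4

Lemma 3 with $k=1$ gives a chain with gain at least $P_1(T)-1$ and $\mathbb EA(0)\le1$. Fix $\delta>0$ and condition on $x=\delta\lceil A(0)/\delta\rceil$. This variable has mean at most $1+\delta$ and entropy at most $C_\delta$.

Put $\lambda(x)=x/\omega(x)\ge1$, with $\lambda(0)=1$. Taking $\tau\in\{0,1\}$ and using concavity of $\omega$, each conditioned chain satisfies
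$$\min_\tau(\tau a+A(\tau))\le\min(a,x)\le\lambda(x)\,\omega(a).$$
Lemma 2 and Theorem 2 give
$$P_1(T)\le\mathbb E\sqrt{\lambda(x)}\,\big((1+\varepsilon)M(T)+C\big)+C_\delta.$$

For the RBF kernel, the inequality $y\coth y\le1+y^2/3$ gives
$$\lambda(x)=\frac x2+\frac x2\coth\frac x2\le1+\frac x2+\frac{x^2}{12}\le\Big(1+\frac x{\sqrt{12}}\Big)^2.$$
Hence $\mathbb E\sqrt{\lambda(x)}\le1+(1+\delta)/\sqrt{12}$.

For the Matérn-3/2 kernel, put $y=\sqrt{2x}$. Then
$$\lambda(x)=x+\frac{(1+y)\,y^2/2}{e^y-1-y}\le x+\frac{1+y}{1+y/3+y^2/12}\le x+\frac32.$$
The last inequality is equivalent to $(y-2)^2\ge0$. By Jensen's inequality, $\mathbb E\sqrt{\lambda(x)}\le\sqrt{5/2+\delta}$.

Since $1+1/\sqrt{12}<1.29$ and $\sqrt{5/2}<1.59$, it suffices to fix $\delta$ and $\varepsilon$ small enough. ∎

### B.5 Proof of Theorem 5

Form a directed graph with layers $T_0,T_1,\dots$. Join each $x\in T_{n-1}$ to each $y\in T_n$ by an edge of length $2^{n/2}d_X(x,y)$. For each vertex outside layer 0, keep the last edge of one shortest path from $t_0$. At most $2^{2^n}$ kept edges enter layer $n$, and every $t\in T$ is reached by kept edges of total length at most $S$.

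Let $v=\sqrt{2\log2}$. Let $Y$ be the supremum of $v$ and of the ratios $(X_y-X_x)/(2^{n/2}d_X(x,y))$ over kept edges of positive length. Then $X_t-X_{t_0}\le YS$ for all $t$.

For a standard normal $g$ and $x>0$, the Mills ratio bound gives $\mathbb E(g-x)_+\le e^{-x^2/2}/(\sqrt{2\pi}(1+x^2))$. Therefore
$$\mathbb EY\le v+\sum_{n\ge1}2^{2^n-n/2}\,\mathbb E(g-2^{n/2}v)_+\le v+\sum_{n\ge1}\frac{2^{-n/2}}{\sqrt{2\pi}\,(1+2^{n+1}\log2)}<1.178+0.125.$$
Thus $M(T)\le1.31\,S$.

Finally, keeping only the term $n=1$ in (2) gives
$$c_*\ge\sqrt{\log32}+32\int_{\sqrt{\log32}}^\infty e^{-x^2}dx>1.861+0.240>2.1.\qquad∎$$
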